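\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry,algorithm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\text{\rm E}}
\newcommand{\BE}{\text{\rm BE}}
\newcommand{\tr}{\text{\rm tr}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large Subsampled Optimization without Smoothness: Componentwise Backward Error,
Optimal Sample Size, and Sampling Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small SUMMARY}
Subsampled optimization replaces an average of $N$ convex losses in $d$ variables by a weighted
average of $n$ sampled losses. Its statistical theory rests on a Hessian, which a nonsmooth risk
on a fixed dataset does not have. We prove a guarantee that needs no smoothness, strong convexity
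or moment condition. With suitable sampling probabilities and a small random linear term,
$n=d\,\mathrm{polylog}(d)/\epsilon^2$ units give the \emph{exact} solution of a full-data problem
in which the slope of \emph{every} loss has changed by at most $\epsilon$ times its own Lipschitz
bound. In quantile regression the probabilities do not use the responses, and the output solves
the full problem with all weights in $1\pm O(\epsilon)$. It therefore has the right coverage, up to
$\epsilon$, in every subgroup spanned by the covariates, however small. For single-index losses and
$\epsilon\le1/\log d$, the sample size is $O(d\log d/\epsilon^2)$, and no adaptive procedure
improves this order in the worst case.

\section{Introduction}

Many estimators minimize an average of $N$ convex losses in $d$ variables. When $N$ is large, or
responses are expensive, one may minimize a weighted average over $n$ sampled units instead.
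\citet{ZJ} analyzed this method with the data held fixed. Under smoothness, strong convexity and
moment conditions they obtained a sandwich approximation to the mean squared error (MSE), a
confidence region, and Hessian-based sampling probabilities. They left open the case of losses such
as the $l_1$ loss. On a fixed dataset an $l_1$ risk is piecewise linear, so one must first decide
what should replace the sandwich formula.

The usual substitute says that the full risk at the subsampled solution is within a factor
$1+\epsilon$ of its minimum. This loses a main virtue of the sandwich formula, which measures each
coefficient on its own scale. Suppose we fit the medians of two equally large groups, with responses
spread evenly over $[0,1]$ and $[0,10^{-6}]$. A fit can be within a factor $1+10^{-5}$ of the minimum
and still put the second median below every response of its group.

In this paper we use the \emph{componentwise backward error} of numerical analysis \citep{OP}. It
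asks how much each loss must be changed, relative to its own size, to make the computed point exactly
optimal for the full data. In the example it equals $1$. When it is at most $\epsilon$, the error in
every function of the solution is bounded by the sensitivity of that function to such changes.

We make three contributions. First, we give a sampling method whose backward error is
$\sqrt{d/n}$ up to logarithms of $d$, for every dataset and all Lipschitz convex losses. The bound
involves neither $N$ nor any constant of the data. Second, we derive this from an inequality for
general sampling probabilities and norms, in which the dimension does not appear. Third, we show that
the rate is optimal among all adaptive procedures. The gap is logarithmic in general, and is a
constant factor for single-index losses at small $\epsilon$.

{\bf Related work.} Probabilities that minimize an asymptotic variance are studied by \citet{WZM},
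\citet{TB} and \citet{Imberg}. The version for quantile regression \citep{WM} assumes a response
density. For arbitrary data, $l_1$ Lewis weights preserve objective values \citep{CP}, even when only
the sampled responses are read \citep{CD,PPP}. \citet{JLLS} preserve the values of a general sum of
norms. These results have nearly linear sample size, but they do not control subgradients, for which
uniform laws of large numbers fail \citep{TR}.

The closest work is that of \citet{ADSa,ADSb}. They seek a point at which the population
subdifferential has a small element, show that an empirical minimizer can fail, and use random tilts
as a remedy. Their setting is the Euclidean norm with a common bound on the subgradients. No bound of
that kind can be below order $n^{-1/2}$, and converting it into a componentwise bound costs a factor
of order $d$, already for $d$ disjoint groups. That route therefore needs at least order
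$d^2/\epsilon^2$ units.

Several tools below are borrowed. The density of a tilted minimizer comes from objective perturbation
\citep{CMS}, and conditioning on the output is an idea from adaptive data analysis \citep{Jung}. Our
preconditioner is the $\ell$-position of Lewis, Figiel and Tomczak-Jaegermann
\citep[Chapter 3]{Pisier}. We split into level sets as in \citet{BLM}, and use Gaussian smoothing for
uniform bounds as in \citet{AC}. The main new step is Lemma~\ref{lem:lev}. It shows that after
tilting, the share of the Hessian carried by any fixed set of units has a Poisson-type tail, however
sharp the kinks of the losses are.

{\bf Notation:} We write $\|v\|$ for the Euclidean norm and $\nu^*$ for the dual of a norm $\nu$. For
a real random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. The vector $G$ is standard normal in $\RR^d$,
$\phi_r$ is the density of $rG$, and $c_0=1/\E|G_1|$, so that $c_0^2<1.6$. The letters $C,c$ denote
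positive absolute constants that may change from line to line. We assume $d\ge2$. The data are never
random, except in the proof of the lower bound. Proofs are in the appendices.

\section{Problem set-up and assumptions}

\subsection{Background}
Let $U=\{1,\dots,N\}$ index the data and let $f_i$ be the loss of unit $i$. An exact solution
$\hat\theta_N$ is a minimizer of
\[
F_U(\theta)=R(\theta)+\frac1N\sum_{i\in U}f_i(\theta),
\]
where $R$ is a known penalty, possibly zero on the parameter space.

\noindent\textbf{Assumption A (Parameters):} $\Theta\subset\RR^d$ is nonempty, compact and convex.
The penalty $R$ is convex and continuous on $\Theta$, and equals $+\infty$ elsewhere.

\noindent\textbf{Assumption B (Convexity):} Each $f_i$ is convex on $\Theta$.

\noindent\textbf{Assumption C (Slopes):} We know nonzero seminorms $L_i$ such that
$|f_i(\theta)-f_i(\theta')|\le L_i(\theta-\theta')$ on $\Theta$, and $L=N^{-1}\sum_iL_i$ is a norm.

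Such seminorms exist whenever the losses are finite and convex near $\Theta$. They may differ
arbitrarily in size and shape. We speak of the \emph{single-index case} when $L_i(v)=|x_i^\top v|$.
It covers the $l_1$, quantile, Huber, hinge and logistic losses, and there $L_i$ does not involve the
response.

The \emph{componentwise backward error} $\BE(\theta)$ is the least $\epsilon$ for which $\theta$
minimizes
\begin{equation}\label{perturbed}
u\mapsto R(u)+\frac1N\sum_{i\in U}\{f_i(u)-z_i^\top u\}
\end{equation}
for some vectors $z_i$ with $|z_i^\top v|\le\epsilon L_i(v)$ for all $i$ and $v$. Support functions
add under Minkowski sums, so the possible averages $N^{-1}\sum_iz_i$ fill exactly the set
$\{L^*\le\epsilon\}$. Hence $\BE=\BE_L$, where for any norm $\nu$ we put
\[
\BE_\nu(\theta)=\min\{\nu^*(z):z\in\partial F_U(\theta)\},\qquad \min\emptyset=\infty .
\]

\subsection{Subsampled optimization with a random tilt}
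Draw $S=(I_1,\dots,I_n)$ from $U$ with replacement, using probabilities $\pi_i$, and put
\[
F_S(\theta)=R(\theta)+\frac1{Nn}\sum_{j=1}^n\frac{f_{I_j}(\theta)}{\pi_{I_j}}.
\]
Given a positive definite matrix $A$, a number $\sigma>0$, and $G$ independent of $S$, define
\begin{equation}\label{theta-n}
\hat\theta_n=\arg\min_\theta\{F_S(\theta)-\sigma\,G^\top A^{-1}\theta\}.
\end{equation}
The minimizer is almost surely unique, because the conjugate of $F_S$ is differentiable almost
everywhere. Algorithm~\ref{alg} chooses $A$, $\pi$ and $\sigma$. We call it \emph{width-based
sampling}, since $\E L_i(AG)$ is the Gaussian width of the set of preconditioned gradients that unit
$i$ is allowed to have. Its first step is a convex program in which only the seminorms appear.

\begin{algorithm}[h]
\textbf{Input:} seminorms $L_1,\dots,L_N$; subsample size $n$\\
\textbf{Output:} the subsampled solution $\hat\theta_n$\\
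\textbf{\emph{Step 1: probabilities.}} Let $A$ maximize $\log\det A$ over positive definite matrices
with $\E L(AG)\le1$. Set $\pi_i=\E L_i(AG)/N$.\\
\textbf{\emph{Step 2: sampling.}} Draw $S$ and read the $n$ sampled losses.\\
\textbf{\emph{Step 3: optimization.}} Solve Eqn.(\ref{theta-n}) with $\sigma=(dn)^{-1/2}$.
\caption{Width-based sampling}\label{alg}
\end{algorithm}

\section{Our results}

\subsection{Componentwise backward error}
Put $\kappa=\log d$ in general, and $\kappa=\sqrt{\log d}$ in the single-index case.

\begin{theorem}\label{thm:main}
Under Assumptions A--C, let $0<\delta<1$ and $n\ge d\{2+\log(d/\delta)\}$. With probability at least
$1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\BE(\hat\theta_n)\le C\Big(\kappa+\sqrt{\log(1/\delta)}\Big)\sqrt{\frac dn}
+C\,\frac{\kappa\,d\log^{3/2}d}{n}.
\end{equation}
Moreover, $\E\,\BE(\hat\theta_n)^2\le C\kappa^2d/n$ whenever $n\ge Cd\log^3d$.
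\end{theorem}

The conclusion concerns the computed point itself, and it limits the change to each of the $N$
losses, including those never read. In the single-index case, backward error $\epsilon\le1$ is reached
with
\begin{equation}\label{size}
n=O\Big(\frac{d\log(d/\delta)}{\epsilon^2}+\frac{d\log^2d}{\epsilon}\Big).
\end{equation}
The first term dominates when $\epsilon\le1/\log d$.

\subsection{General sampling probabilities}
Theorem~\ref{thm:main} follows from an inequality that applies to any design.

\begin{theorem}\label{thm:gen}
Under Assumptions A--C, suppose that $\E L_i(AG)\le N\pi_i$ for all $i$. Let $\nu\ge L$ be a norm, and
define
\[
D=\E\,\nu^*(A^{-1}G),\qquad s=\max\Big\{2,\ c_0\sup_{v\ne0}\frac{\|v\|}{\nu(Av)}\Big\}.
\]
For every $p$ with $\max(2,\log s)\le p\le(n\sigma)^2$, the solution of Eqn.(\ref{theta-n}) satisfies
\begin{equation}\label{gen}
\|\BE_\nu(\hat\theta_n)\|_p\le C\Big\{\sigma(D+s\sqrt p)+\frac{\sqrt p}{n\sigma}
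+\frac{D\log^{3/2}s}{n}\Big\}.
\end{equation}
\end{theorem}

The first term is the size of the tilt. The other two bound the overfitting, which the tilt
suppresses. Multiplying $\sigma$ by $\eta<1$ costs at most a factor $1/\eta$, so the tilt may be any
fixed fraction of the one in Algorithm~\ref{alg}.

\begin{remark}
Theorem~\ref{thm:gen} is useful even when $d\gg n$. In the single-index case with $\|x_i\|\le1$, take
uniform sampling, $A=I$, and the $l_1$ norm for $\nu$. Then $s=2$ and $D\le C\sqrt{\log d}$. With
$\sigma=(nD)^{-1/2}$ and $n\ge2D$, all $d$ full-data estimating equations hold at $\hat\theta_n$ with
a maximal error whose root mean square is at most $C(\log d)^{1/4}/\sqrt n$.
\end{remark}

\subsection{Optimality of the sample size}
The lower bound holds already for logistic regression, where
$f_i(\theta)=\log(1+e^{x_i^\top\theta})-y_ix_i^\top\theta$ with $y_i\in\{0,1\}$, and
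$L_i(v)=|x_i^\top v|$.

\begin{theorem}\label{thm:low}
Let $x_1,\dots,x_{N_0}$ be any nonzero vectors spanning $\RR^d$, and let $0<\epsilon\le1/64$. Consider
unpenalized logistic regression on a sufficiently large ball $\Theta$, with each $x_i$ repeated $k$
times and $k$ sufficiently large. Suppose that a randomized procedure knows the covariates and reads
at most $n$ responses, chosen adaptively. If for every response vector it returns a point with
$\BE\le\epsilon$ with probability at least $3/4$, then $n\ge cd/\epsilon^2$. If the $x_i$ are the
coordinate vectors, then $n\ge cd\log d/\epsilon^2$.
\end{theorem}

At constant confidence and for $\epsilon\le\min(1/64,1/\log d)$, the worst-case sample size in the
single-index case is thus of exact order $d\log d/\epsilon^2$. For every replicated covariate matrix,
Algorithm~\ref{alg} is within a factor $C\log d$ of the best adaptive procedure in this range.

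\section{Some consequences}

\subsection{Quantile and logistic regression}
For $0<q<1$ let $f_i(\theta)=\max\{q(y_i-x_i^\top\theta),(1-q)(x_i^\top\theta-y_i)\}$,
$L_i(v)=|x_i^\top v|$ and $q_0=\min(q,1-q)$.

\begin{corollary}\label{cor:q}
Let $\epsilon<q_0$ and take $n$ as in Eqn.(\ref{size}). For arbitrary responses, the following hold
with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] There are weights with $|w_i-1|\le\epsilon/q_0$ for all $i\in U$ such that $\hat\theta_n$
minimizes $R+N^{-1}\sum_iw_if_i$.
\item[(ii)] Suppose that $R=0$ on $\Theta$ and that $\Theta$ is a sufficiently large ball. For every
nonempty group $\Gamma\subset U$ whose indicator has the form $i\mapsto x_i^\top v$,
\[
\frac{\#\{i\in\Gamma:y_i<x_i^\top\hat\theta_n\}}{|\Gamma|}\le q+\epsilon,\qquad
\frac{\#\{i\in\Gamma:y_i\le x_i^\top\hat\theta_n\}}{|\Gamma|}\ge q-\epsilon .
\]
\end{enumerate}
\end{corollary}

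Part (i) implies the $1+O(\epsilon)$ objective guarantee known for $l_1$ regression. It also gives
$\hat\theta_n=\hat\theta_N$ whenever $\hat\theta_N$ remains the unique minimizer under all such
weights. In part (ii) the groups may overlap and be arbitrarily small.

Logistic regression admits no small summary that preserves relative objective values in general
\citep{Munteanu}. Nevertheless, Eqn.(\ref{perturbed}) shows that with the same $n$, $\hat\theta_n$ is
the exact full-data fit to responses $y_i+t_i$ with $\max_i|t_i|\le\epsilon$.

\subsection{Mean squared error and a confidence region}

\begin{corollary}\label{cor:mse}
Under Assumptions A--C, use Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] If $F_U$ is $\lambda$-strongly convex and $n\ge Cd\log^3d$, then with
$\Lambda=\max_{\|v\|=1}L(v)$,
\[
\E\|\hat\theta_n-\hat\theta_N\|^2\le C\kappa^2(\Lambda/\lambda)^2\,d/n .
\]
\item[(ii)] For every dataset and every $n$, any given exact solution lies with probability at least
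$1-\delta$ in
\[
\Big\{\theta\in\Theta:\ \|Az\|\le c_0\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n
\ \text{ for some }z\in\partial F_S(\theta)\Big\}.
\]
\end{enumerate}
\end{corollary}

Part (i) uses only a directional first moment, where \citet{ZJ} assume fourth moments of gradients and
Hessians. Part (ii) is an elementary property of the design, and all its constants are known.

\subsection{Relation to Hessian-based sampling}
Hessian-based sampling takes $\pi_i\propto\|\Sigma^{-1}\nabla f_i(\hat\theta_N)\|$, where $\Sigma$ is
the Hessian. It minimizes the trace of the sandwich $\Sigma^{-1}V_\pi\Sigma^{-1}/n$, where $V_\pi$ is
the covariance of one weighted gradient. In the single-index case Algorithm~\ref{alg} takes
$\pi_i\propto\|Ax_i\|$. These are the normalized $l_1$ Lewis weights, which can be approximated
quickly \citep{CP}.

To see the connection, replace each gradient by its bound $x_i$, so that
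$V_\pi=N^{-2}\sum_ix_ix_i^\top/\pi_i$. By the arithmetic--geometric mean and Cauchy--Schwarz
inequalities,
\[
\min_\pi d\,(\det V_\pi)^{1/d}=\min_{\det A=1}\min_\pi\tr(AV_\pi A)
=\min_{\det A=1}\Big(\frac1N\sum_i\|Ax_i\|\Big)^2,
\]
with $A$ positive definite. Up to scale, the last problem is Step 1. So our design minimizes the
\emph{determinant} of this sandwich. That choice does not depend on $\Sigma$, and it still makes sense
when there is no Hessian.

\section{Summary and remark}
A subsample of nearly linear size in $d$ yields the exact solution of a full problem in which every
loss is only slightly changed. Convexity and known slope bounds suffice, and the sample size is optimal
up to logarithms.

Two gaps remain. For general seminorms we have not determined the optimal power of $\log d$. In the
single-index case we do not know whether the second term of Eqn.(\ref{size}) is needed.

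\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proving Theorem \ref{thm:main}}\label{app:main}

We first fix conventions, which are used in all appendices except Appendix~\ref{app:low}. The
substitution $\theta=A\theta'$ preserves the backward error, $D$ and $s$, so we take $A=I$. We extend
$f_i$ to $\RR^d$ by $\inf_{u\in\Theta}\{f_i(u)+L_i(\theta-u)\}$. The extension is convex, agrees with
$f_i$ on $\Theta$, and satisfies Assumption C everywhere. Put
\[
M_i=\frac{L_i}{N\pi_i},\qquad B_i=\{y:|y^\top v|\le M_i(v)\text{ for all }v\}.
\]
Then $\E M_i(G)\le1$. For $y\in B_i$ this gives $\|y\|=c_0\E|y^\top G|\le c_0$. Hence
\begin{equation}\label{basic}
M_i(v)\le c_0\|v\|\le s\,\nu(v),\qquad \sum_i\pi_iM_i(v)\le\nu(v),\qquad \nu^*(z)\le s\|z\|.
\end{equation}
We use Gaussian concentration in the following form. If $Y$ is an $a$-Lipschitz function of $G$, then
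$\E e^{t(Y-\E Y)}\le e^{a^2t^2/2}$, and so $\|Y-\E Y\|_p\le Ca\sqrt p$.

Now consider Algorithm~\ref{alg} with $\nu=L$. We claim that
\begin{equation}\label{position}
s\le d,\qquad D\le C\kappa d .
\end{equation}
The function $\alpha(T)=\E L(TG)$ is a norm on $d\times d$ matrices, invariant under right
multiplication by orthogonal matrices. By polar decomposition, Step 1 maximizes $|\det|$ over the whole
unit ball of this norm. In the new coordinates this means $\alpha(I)=1$ and $|\det T|\le\alpha(T)^d$
for all $T$. Letting $t\downarrow0$ in $\det(I+tT)\le\{1+t\alpha(T)\}^d$ gives
\begin{equation}\label{trace}
\tr\,T\le d\,\alpha(T).
\end{equation}
The choice $T=vv^\top/\|v\|$ yields $c_0\|v\|\le dL(v)$. Thus $s\le d$.

To bound $D$ we use Pisier's inequality \citep[Theorem 2.5, with John's theorem]{Pisier}: for any norm
$L$ on $\RR^d$ and any square-integrable $u:\RR^d\to\RR^d$, the matrix $T=\E[u(G)G^\top]$ satisfies
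$\|L(TG)\|_2\le C\log d\,\|L(u(G))\|_2$. Choose $u$ measurable with $L(u(G))=1$ and
$G^\top u(G)=L^*(G)$. Then $D=\tr\,T\le Cd\log d$ by Eqn.(\ref{trace}).

In the single-index case, $\alpha(T)=(c_0N)^{-1}\sum_i\|T^\top x_i\|$ is differentiable at $I$. The
gradient of $\log|\det T|-d\log\alpha(T)$ vanishes there, so
$I=d(c_0N)^{-1}\sum_ix_ix_i^\top/\|x_i\|$. Therefore
\[
G=\frac d{c_0}\sum_i\pi_i\,\frac{x_i^\top G}{\|x_i\|}\,\frac{x_i}{N\pi_i}.
\]
Here $x_i/(N\pi_i)\in B_i$, and each $x_i^\top G/\|x_i\|$ is standard normal. Lemma~\ref{lem:holder}
with $p=\max(2,\log d)$ gives $D\le Cd\sqrt{\log d}$. This proves the claim (\ref{position}).

Apply Theorem~\ref{thm:gen} with $\sigma=(dn)^{-1/2}$. For $\max(2,\log d)\le p\le n/d$ we obtain
\[
\|\BE(\hat\theta_n)\|_p\le C(\kappa+\sqrt p)\sqrt{d/n}+C\kappa d\log^{3/2}d/n .
\]
Taking $p=2+\log(d/\delta)$ and using $Pr(X>e\|X\|_p)\le e^{-p}$ gives Eqn.(\ref{main}). Taking
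$p=\max(2,\log d)$ gives the mean square bound. \qed

\section{Proving Theorem \ref{thm:gen}}\label{app:gen}

Put $\gamma=1/(n\sigma)$, so that $\gamma\sqrt p\le1$. Until the last step, we assume that the $f_i$
are smooth, and we replace Assumption A by the assumption that $R$ is smooth and strongly convex on
$\RR^d$. No constant will depend on this regularity.

\emph{Step 1: an identity for the full gradient.} Define
\[
a_i=\frac{\nabla f_i}{N\pi_i}\in B_i,\qquad \bar a=\sum_i\pi_ia_i,\qquad
H_j=\frac{\nabla^2f_{I_j}}{Nn\pi_{I_j}},\qquad H=\nabla^2R+\sum_{j=1}^nH_j .
\]
These are functions of $\theta$. They are evaluated at $\hat\theta_n$ unless they stand under an
integral over $\theta$. The map $\nabla F_S$ is a diffeomorphism of $\RR^d$, and
$\nabla F_S(\hat\theta_n)=\sigma G$. Given $S$, the density of $\hat\theta_n$ is therefore
\begin{equation}\label{density}
\phi_\sigma(\nabla F_S(\theta))\det H(\theta).
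\end{equation}
Put
\[
\rho_j=\frac{\det(H-H_j)}{\det H},\qquad h_j=\tr(H^{-1}H_j),\qquad
W_{ij}=\frac{\phi_\sigma(\sigma G+(a_i-a_{I_j})/n)}{\phi_\sigma(\sigma G)} .
\]
The eigenvalues of $H^{-1}H_j$ lie in $[0,1]$, so $0\le\rho_j\le1$ and $1-\rho_j\le h_j$.

Neither $H-H_j$ nor $g_j:=\nabla F_S-a_{I_j}/n$, as a function of $\theta$, involves $I_j$. For a
bounded measurable $\chi$, Eqn.(\ref{density}) and averaging over $I_j$ give
\begin{align*}
\E[\chi(\hat\theta_n)\rho_ja_{I_j}]
&=\E\int\chi\,a_{I_j}\,\phi_\sigma(g_j+a_{I_j}/n)\det(H-H_j)\,d\theta\\
&=\E\int\chi\sum_i\pi_ia_i\,\phi_\sigma(g_j+a_i/n)\det(H-H_j)\,d\theta
=\E\Big[\chi(\hat\theta_n)\rho_j\sum_i\pi_iW_{ij}a_i\Big].
\end{align*}
The same computation with norms shows absolute convergence, since the $a_i$ are bounded. Now
$\nabla F_U(\hat\theta_n)=\sigma G+n^{-1}\sum_j(\bar a-a_{I_j})$, and the left side is a function of
$\hat\theta_n$. Split each summand with the weights $\rho_j$ and $1-\rho_j$, and condition on
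$\hat\theta_n$. We obtain
\begin{equation}\label{identity}
\nabla F_U(\hat\theta_n)=\E[\sigma G-Z_1+Z_2\mid\hat\theta_n],
\end{equation}
where
\[
Z_1=\frac1n\sum_j\rho_j\sum_i\pi_i(W_{ij}-1)a_i,\qquad
Z_2=\frac1n\sum_j(1-\rho_j)(\bar a-a_{I_j}).
\]
By Jensen's inequality it suffices to bound the $p$th moment of $\nu^*$ at each of the three terms.

\emph{Step 2: the three terms.} By Eqn.(\ref{basic}), $\nu^*$ is $s$-Lipschitz, so
\begin{equation}\label{t0}
\|\nu^*(\sigma G)\|_p\le\sigma(D+Cs\sqrt p).
\end{equation}

Next, $\log W_{ij}=-\gamma G^\top(a_i-a_{I_j})-\gamma^2\|a_i-a_{I_j}\|^2/2$. Whatever the value of
$\hat\theta_n$, it follows that
\[
|W_{ij}-1|\le\gamma Ye^{\gamma Y},\qquad Y=M_i(G)+M_{I_j}(G)+4 .
\]
Given $S$, the variable $Y$ is a $2c_0$-Lipschitz function of $G$ with mean at most $6$. Hence
$\|Y\|_{2p}\le C\sqrt p$, and $\|e^{\gamma Y}\|_{2p}\le C$ because $\gamma\sqrt p\le1$. Thus
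$\|W_{ij}-1\|_p\le C\gamma\sqrt p$. Lemma~\ref{lem:holder} and Minkowski's inequality give
\begin{equation}\label{t1}
\|\nu^*(Z_1)\|_p\le\frac en\sum_j\Big(\sum_i\pi_i\E|W_{ij}-1|^p\Big)^{1/p}\le C\gamma\sqrt p .
\end{equation}

Finally, $\nu^*(\bar a)\le1$ and $1-\rho_j\le h_j$. By Lemma~\ref{lem:unif},
\begin{equation}\label{t2}
\|\nu^*(Z_2)\|_p\le\frac1n\Big\|\sup_{\nu(v)\le1}\sum_jh_j\{1+M_{I_j}(v)\}\Big\|_p
\le C\Big(\gamma+\frac{D\log^{3/2}s+sp}n\Big).
\end{equation}
Since $sp/n=(\sigma s\sqrt p)(\gamma\sqrt p)\le\sigma s\sqrt p$, Eqns.(\ref{identity})--(\ref{t2})
prove Eqn.(\ref{gen}) in the smooth case.

\emph{Step 3: removing smoothness.} Mollify each $f_i$ at scale $1/k$. This preserves convexity and
Assumption C, and the mollified losses converge uniformly. For the penalty, take the Moreau envelope of
$R$ with parameter $1/k$, mollify it so that it changes by at most $1/k$, and add $\|\theta\|^2/k$.
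These penalties are smooth and strongly convex, and they epi-converge to $R$. The corresponding risks
$F_S^k$ and $F_U^k$ then epi-converge to $F_S$ and $F_U$.

We use two standard facts \citep[Section 7.E]{RW}. Under epi-convergence to a proper function, limits
of minimizers are minimizers. If the functions are also convex and the limit has bounded level sets and
a unique minimizer, then the minimizers converge. By the second fact,
$\hat\theta_n^k\to\hat\theta_n$ almost surely. Let $z^k=\nabla F_U^k(\hat\theta_n^k)$, so that
$\hat\theta_n^k$ minimizes $F_U^k(\theta)-\theta^\top z^k$. By the first fact, every limit point of
$z^k$ belongs to $\partial F_U(\hat\theta_n)$. Hence
$\BE_\nu(\hat\theta_n)\le\liminf_k\nu^*(z^k)$, and Fatou's lemma completes the proof. \qed

\section{Proving Theorem \ref{thm:low}}\label{app:low}

Here the unit ball of $L^*$ is $K=\{N_0^{-1}\sum_it_ix_i:|t_i|\le1\}$. Given $\beta$ with
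$|\beta_i|\le16\epsilon$, draw the $k$ responses at $x_i$ independently from
Bernoulli$(1/2+\beta_i)$. For large $k$, their averages are all within $\epsilon$ of $1/2+\beta_i$
with probability at least $0.99$.

On this event, a point $\theta$ with $\BE(\theta)\le\epsilon$ minimizes over $\Theta$ a logistic risk
whose mean responses are within $2\epsilon$ of $1/2+\beta_i$. These means lie in $[1/8,7/8]$, and
$\log(1+e^u)-yu\ge|u|/8$ for $y$ in that interval. So $\theta$ is interior when the ball is large. The
first-order condition then gives
\begin{equation}\label{decode}
L^*\Big(\mu(\theta)-\frac1{N_0}\sum_i\beta_ix_i\Big)\le2\epsilon,\qquad
\mu(\theta)=\frac1{N_0}\sum_i\Big(\frac1{1+e^{-x_i^\top\theta}}-\frac12\Big)x_i .
\end{equation}
The map $\mu$ is known, and for every $\beta$ the output satisfies Eqn.(\ref{decode}) with probability
at least $0.74$.

Take a maximal subset of $16\epsilon K$ whose pairwise $L^*$ distances exceed $4\epsilon$. By comparing
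volumes, it has at least $4^d$ points. Write each point as $N_0^{-1}\sum_i\beta_ix_i$ with
$|\beta_i|\le16\epsilon$, and choose one uniformly. Eqn.(\ref{decode}) identifies it. Each newly read
response has Kullback--Leibler divergence at most $4(16\epsilon)^2$ from a fair coin. The chain rule and
Fano's inequality give $0.74\,d\log4\le1024n\epsilon^2+\log2$. Hence $n\ge cd/\epsilon^2$.

For the coordinate vectors, take $\beta_i=3\epsilon\zeta_i$ with independent fair signs $\zeta_i$.
Eqn.(\ref{decode}) then identifies all the signs. Given the responses read, the signs are independent.
Let $l_i$ be their posterior log odds, and let $\bar l=d^{-1}\sum_i|l_i|$. The posterior probability
that a guess is entirely correct is at most
\[
\prod_i(1-e^{-|l_i|}/2)\le\exp(-de^{-\bar l}/2).
\]
If $n_i$ responses are read in group $i$, the chain rule gives $\E\zeta_il_i\le C\epsilon^2\E n_i$. Also
$\E e^{-\zeta_il_i}=1$, so the negative part of $\zeta_il_i$ has mean at most $1$. Thus
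$\E\bar l\le C\epsilon^2n/d+2$. By Markov's inequality, $\bar l\le2C\epsilon^2n/d+4$ with probability at
least $1/2$. Therefore
\[
0.74\le\tfrac12+\tfrac12\exp\big\{-\tfrac d2\,e^{-2C\epsilon^2n/d-4}\big\},
\]
which forces $2C\epsilon^2n/d\ge\log d-5$. The first bound covers bounded $d$. \qed

\section{Proving the corollaries}

\emph{Corollary~\ref{cor:q}.} Suppose that $\BE(\hat\theta_n)\le\epsilon$. By the sum rule for
subdifferentials,
\begin{equation}\label{foc}
u+\frac1N\sum_i(b_i-t_i)x_i=0
\end{equation}
for some $u\in\partial R(\hat\theta_n)$, $|t_i|\le\epsilon$, and slopes with
$1\{y_i<x_i^\top\hat\theta_n\}-q\le b_i\le1\{y_i\le x_i^\top\hat\theta_n\}-q$. If the $i$th residual is
nonzero, then $|b_i|\ge q_0$, and we set $w_i=1-t_i/b_i$. Otherwise we set $w_i=1+\epsilon/q_0$. In both
cases $(b_i-t_i)x_i\in w_i\partial f_i(\hat\theta_n)$, which proves (i). The weighted risks are uniformly
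coercive, so in (ii) the point $\hat\theta_n$ is interior and $u=0$. The inner product of
Eqn.(\ref{foc}) with $v$ gives $|\sum_{i\in\Gamma}b_i|\le\epsilon|\Gamma|$, which proves (ii).

\emph{Corollary~\ref{cor:mse}.} Let $v=\hat\theta_n-\hat\theta_N$. Strong convexity gives
$\lambda\|v\|^2\le\BE(\hat\theta_n)L(v)\le\BE(\hat\theta_n)\Lambda\|v\|$, and (i) follows from
Theorem~\ref{thm:main}. For (ii), choose $y_i\in\partial f_i(\hat\theta_N)/(N\pi_i)\subset B_i$ such that
$-\sum_i\pi_iy_i\in\partial R(\hat\theta_N)$. Then $z=n^{-1}\sum_jy_{I_j}-\sum_i\pi_iy_i$ belongs to
$\partial F_S(\hat\theta_N)$. Since $\|y_i\|\le c_0$, we have $\E\|z\|\le c_0/\sqrt n$, and changing one
draw changes $\|z\|$ by at most $2c_0/n$. The bounded differences inequality gives (ii). \qed

\section{Lemmas}

We use the following bound on the Wills functional \citep{McMullen,Vitale}. For every nonempty compact
convex set $Y\subset\RR^d$ and every $r>0$,
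\begin{equation}\label{wills}
\int\sup_{y\in Y}\phi_r(w-y)\,dw\le\exp\Big(\frac1r\,\E\sup_{y\in Y}y^\top G\Big).
\end{equation}
Lemmas~\ref{lem:lev} and \ref{lem:unif} are stated in the smooth setting of Appendix~\ref{app:gen}.

\begin{lemma}\label{lem:holder}
If $y_i\in B_i$, $t_i\in\RR$ and $p\ge\max(1,\log s)$, then
$\nu^*(\sum_i\pi_it_iy_i)\le e(\sum_i\pi_i|t_i|^p)^{1/p}$.
\end{lemma}

\begin{proof}
Let $\nu(v)\le1$. By Eqn.(\ref{basic}), the weights $\pi_iM_i(v)$ sum to at most $1$, and
$M_i(v)\le s$. H\"older's inequality gives
\[
\sum_i\pi_i|t_i|M_i(v)\le\Big(\sum_i\pi_i|t_i|^pM_i(v)\Big)^{1/p}
\le s^{1/p}\Big(\sum_i\pi_i|t_i|^p\Big)^{1/p},
\]
and $s^{1/p}\le e$.
\end{proof}

\begin{lemma}\label{lem:lev}
For a fixed set $T\subset U$, put $h(T)=\sum_{j:I_j\in T}h_j$ and $\pi(T)=\sum_{i\in T}\pi_i$. With
$m=2n\gamma$,
\[
\E\,2^{h(T)}\le e^{m\pi(T)} .
\]
\end{lemma}

\begin{proof}
Condition on $S$. Let $J=\{j:I_j\in T\}$ and $H_J=\sum_{j\in J}H_j$. The eigenvalues of $H^{-1}H_J$ lie
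in $[0,1]$, where $2^t\le1+t$. Hence $2^{h(T)}\le\det(H+H_J)/\det H$. By Eqn.(\ref{density}),
\[
\E[2^{h(T)}\mid S]\le\int\phi_\sigma(\nabla F_S)\det(H+H_J)\,d\theta .
\]
The matrix $H+H_J$ is the Jacobian of $\Psi=\nabla F_S+n^{-1}\sum_{j\in J}a_{I_j}$. This is the gradient
of the subsampled risk with the losses in $J$ counted twice, so it is a diffeomorphism of $\RR^d$.
Moreover, $\Psi-\nabla F_S$ always lies in $Y=n^{-1}\sum_{j\in J}B_{I_j}$, and
\[
\E\sup_{y\in Y}y^\top G=\frac1n\sum_{j\in J}\E M_{I_j}(G)\le\frac{|J|}n,
\]
where the expectations are over $G$ alone. Substituting $w=\Psi(\theta)$ and applying
Eqn.(\ref{wills}), we get $\E[2^{h(T)}\mid S]\le e^{\gamma|J|}$. Finally, $|J|$ is binomial and
$\gamma\le1$, so $\E e^{\gamma|J|}\le\exp\{n\pi(T)(e^\gamma-1)\}\le e^{m\pi(T)}$.
\end{proof}

\begin{lemma}\label{lem:unif}
For $p\ge1$,
\[
\Big\|\sup_{\nu(v)\le1}\sum_jh_j\{1+M_{I_j}(v)\}\Big\|_p\le C(m+D\log^{3/2}s+sp).
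\]
\end{lemma}

\begin{proof}
For integers $0\le k\le\log_2s$, put $T_k(w)=\{i:M_i(w)>2^k\}$. If $\nu(v)\le1$, then $M_i(v)\le s$, so
\begin{equation}\label{levels}
\sum_jh_j\{1+M_{I_j}(v)\}\le2h(U)+\sum_k2^kh(T_k(v)).
\end{equation}

Let $r_k=2^k/(6\sqrt{k+1})$, and let $\E_w$ denote an average over $w\sim N(v,r_k^2I)$ only. Because
$M_i(v+u)+M_i(v-u)\ge2M_i(v)$, each unit of $T_k(v)$ lies in $T_k(w)$ with probability at least $1/2$.
In the other direction, $i\in T_k(w)$ requires $M_i(v)>2^{k-1}$ or $M_i(w-v)>2^{k-1}$. By Gaussian
concentration the latter has probability $Pr(M_i(G)>3\sqrt{k+1})\le e^{-k-1}$. Thus
\begin{equation}\label{smooth}
h(T_k(v))\le2\E_wh(T_k(w)),\qquad
\E_w\pi(T_k(w))\le\pi\{i:M_i(v)>2^{k-1}\}+e^{-k-1}.
\end{equation}

Let $\psi_k$ be the probability density proportional to $\sup_{\nu(v)\le1}\phi_{r_k}(w-v)$. By
Eqn.(\ref{wills}), $\phi_{r_k}(w-v)\le e^{D/r_k}\psi_k(w)$ whenever $\nu(v)\le1$. Define
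\[
X_k=\int2^{h(T_k(w))}e^{-m\pi(T_k(w))}\psi_k(w)\,dw .
\]
This variable does not depend on $v$, and $\E X_k\le1$ by Lemma~\ref{lem:lev}. Jensen's inequality gives,
simultaneously for all $v$ with $\nu(v)\le1$,
\[
(\log2)\,\E_wh(T_k(w))\le m\,\E_w\pi(T_k(w))+D/r_k+\log X_k .
\]
Insert Eqn.(\ref{smooth}), multiply by $2^k$, and sum over $k$. We have
\[
\sum_k2^k\pi\{i:M_i(v)>2^{k-1}\}\le4\sum_i\pi_iM_i(v)\le4,\qquad
\sum_k2^ke^{-k-1}\le2,\qquad \sum_k\frac{2^k}{r_k}\le C\log^{3/2}s .
\]
Also $(\log2)h(U)=m+\log X$, where $X=2^{h(U)}e^{-m}$ has mean at most $1$. So the supremum of the left
side of Eqn.(\ref{levels}) is at most
\[
C\Big(m+D\log^{3/2}s+\log_+X+\sum_k2^k\log_+X_k\Big).
\]
A nonnegative variable $X$ with mean at most $1$ satisfies $Pr(\log X>t)\le e^{-t}$, and hence
$\|\log_+X\|_p\le p$. Since $\sum_k2^k\le2s$, the lemma follows.
\end{proof}

\end{document}
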